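# Tracking the Offline Optimum in Multiple IaaS Clouds: How Much Spare Capacity Does It Take?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated IaaS clouds can reduce their cost by moving virtual machines (VMs) toward low prices. In doing so they pay for migration and inter-cloud traffic, and must respect capacities. We study this placement problem with uniform transfer and migration charges, when prices and traffic are arbitrary sequences, fixed in advance and revealed online. There are $n$ VMs, $J$ clouds of capacities $k_i$, and jobs of at most $g$ VMs. We give a randomized algorithm that uses capacities $(1+\varepsilon)k_i+O(g/\varepsilon)$. Up to an additive term independent of the horizon, its expected cost is at most $1+\varepsilon$ times the hosting cost of any offline schedule, plus $\mathrm{poly}(\log nJ,1/\varepsilon)$ times that schedule's network cost. A second algorithm is $\mathrm{poly}(\log nJ,1/\varepsilon)$-competitive in total cost with capacities $(1+\varepsilon)k_i+g$. When prices may depend on the VM, both extra terms are needed. With equal capacities $k\ge g$ and $h$ spare VMs per cloud, every randomized algorithm has ratio $\Omega(\min\{J,k/h\}^{1/5})$, and ratio $\Omega(J^{1/3})$ if $h<g$.

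## I. Introduction

The cost of running a VM varies over time and across clouds, so a federation of clouds can save money by moving work among its members. Three things limit the savings. Migration costs money, VMs of one job pay for their traffic when they are separated, and the cheapest cloud cannot hold everything.

Zhao, Wu and Li [1] put all three into one model, with the aim of bringing the long-term cost close to the offline optimum. The resulting program is non-linear. They simplify it by keeping each job in a single cloud, and analyze it under ergodic prices. This leaves the underlying question open. Without statistical assumptions, and without fixing which VMs stay together, how close can an online federation come to a schedule that knows the future?

We show that the answer depends on *headroom*, the capacity that the online algorithm may use beyond that of the offline schedule. Our algorithms are randomized, face an oblivious adversary, and assume uniform transfer and migration charges. Prices may differ from VM to VM. Let $g$ bound the size of a job.

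With headroom $\varepsilon k_i+O(g/\varepsilon)$ in cloud $i$, the federation can pay $1+\varepsilon$ times the offline hosting cost plus a polylogarithmic multiple of the offline network cost, for any fixed $\varepsilon>0$ (Theorem 6). The factor $1+\varepsilon$ matters. When prices differ only by small factors, a large ratio on hosting cost says nothing about whether the price differences were exploited.

With headroom $\varepsilon k_i+g$, a polylogarithmic competitive ratio on total cost is still possible (Theorem 7). For VM-dependent prices, neither term can be removed. Headroom below one job forces ratio $\Omega(J^{1/3})$ (Theorem 8), and headroom $\varepsilon k$ forces a ratio polynomial in $\min\{J,1/\varepsilon\}$ (Theorem 9). Both bounds hold regardless of running time. In particular, for equal clouds that a single job can fill, there is a sharp threshold at twice the capacity. Any fixed larger factor gives a polylogarithmic ratio, and any smaller factor forces a ratio polynomial in $J$.

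Our algorithms first maintain a metric on VM–cloud pairs by a regularized semidefinite program. The regularizer controls only squared displacements, and a gluing argument converts this into control of migration. We then round the metric many times independently, and group the VMs on which all roundings agree. Each group has a short list of clouds, and these lists balance the load on average. Short augmenting paths turn the average into a capacity bound that always holds. The main lower bound stores an error-correcting codeword in the placement.

We treat the cooperative placement problem only, and do not address the job queues or the auction of [1]. We assume that convex programs of polynomial size are solved exactly. The polylogarithmic factors are large, so the results describe what is achievable in principle.

Sec. II discusses earlier work and Sec. III defines the model. Sec. IV builds the fractional solution, Sec. V groups the VMs, and Sec. VI places the groups. Sec. VII proves the lower bounds, and Sec. VIII concludes.

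## II. Related Work

With zero prices and equal capacities, our problem becomes online balanced repartitioning. Avin *et al.* [2] give a deterministic $O(k\log k)$-competitive algorithm with capacity $(2+\varepsilon)k$, and a deterministic lower bound of $k$. Räcke *et al.* [3] obtain a randomized ratio of $O(\log^3 n)$ when traffic is confined to a ring. For two clusters and general traffic, the known ratios are $O(n\log n)$ with augmentation (see [4]) and $\tilde O(n^{7/4})$ without it [5]. Theorem 7 covers the model of [2] with capacity $(2+\varepsilon)k$, and also allows changing prices and unequal clouds.

A single slot of our problem is a metric labeling instance [6] with capacities [7]. Gupta *et al.* [8] show that maintaining perfect matchings under changing costs is hard to approximate offline. Theorem 8 is an unconditional online counterpart. Convex function chasing [9] applies to fractional placements, with a ratio linear in the dimension. Bhattacharya *et al.* [10] obtain logarithmic ratios for fractional packing and covering constraints with slack, but traffic costs do not have that form. Guarantees of $1+\varepsilon$ on service cost are known for uniform metrical task systems [11], which correspond to one VM. That case already forces a factor $\Omega(\log J)$ on network cost [12]. Krishnaswamy *et al.* [13] obtain load $2+\varepsilon$ times optimal with low recourse for arriving jobs that have no traffic.

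Several of our tools are borrowed: the matrix entropy regularizer [14], dyadic expansion of a moving comparator [15], spreading constraints [16], exponential weighting of cluster centers [17], exponential clocks [18], the convex clustering operator [19], and size-ordered rounding [20]. The lower bounds use Gallager's codes [21] and the Hadamard construction from convex body chasing [22].

## III. Model and Notation

### A. System Model

There are $J$ clouds with positive integer capacities $k_i$, and $n$ VMs partitioned into jobs. Let $g$ be the smaller of the largest job size and $\max_i k_i$, and let $g_i=\min\{g,k_i\}$. All VMs may belong to one job.

Each time slot reveals a price $\beta(v,i)\in[0,\infty]$ for hosting VM $v$ in cloud $i$. It also reveals a traffic cost $T(u,v)\in[0,\infty]$ for each unordered pair of VMs in the same job. The algorithm then places every VM in a cloud. We use the convention $0\cdot\infty=0$.

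**Hosting Cost.** The hosting cost $H$ is the sum of the prices paid over all slots.

**Network Cost.** The network cost $X$ is the sum, over all slots, of $T(u,v)$ for separated pairs, plus one for each VM migration.

If transfer and migration charges vary within a factor $\Delta$, as they may in [1], we can run the algorithms with the largest charges. The coefficients of offline network cost below then grow by $\Delta$.

### B. Cost Minimization Problem

An offline schedule knows the whole input and keeps at most $k_i$ VMs in cloud $i$. Fix any such schedule with finite costs $H^*$ and $X^*$. An online algorithm has *headroom* $h_i$ if it always keeps at most $k_i+h_i$ VMs in cloud $i$. It is $\rho$-competitive if $\mathbb E[H+X]\le\rho(H^*+X^*)+C$, with $C$ independent of the input sequence. The input does not depend on the algorithm's random choices.

Fix $0<\varepsilon\le1/20$. The table lists our parameters. Here $C_0$ and $C_1$ are sufficiently large absolute constants.

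| Symbol | Value | Role |
|---|---|---|
| $L$ | $\lceil C_0\log_2(nJ/\varepsilon)\rceil$ | depth of the tree of ticks |
| $K$ | $2^L-1$ | ticks per frame |
| $m$ | $nJK$ | matrix dimension, number of colors |
| $b$ | $\varepsilon^{-1}\ln(2m/\varepsilon)=O(L/\varepsilon)$ | rounding sharpness |
| $\eta$ | $\varepsilon^2/(5bnJ)$ | negligible distance |
| $\theta$ | $\varepsilon^2/(16L^3)$ | buffer bound |
| $M$ | $\lceil C_1L^2/\varepsilon^2\rceil$ | number of roundings |
| $\Lambda\ge1$ | set in Sec. VI | tradeoff between $H$ and $X$ |

## IV. The Regularization Framework

### A. Placements as Metrics

A *point* is a VM–cloud pair $p=(v,i)$ or an extra origin $o$. A placement sets $y_{(v,i)}=1$ if $v$ is in cloud $i$, and $y_p=0$ for all other points. This defines the distances $d(p,q)=(y_p-y_q)^2$.

For any pseudometric $d$ on the points, write $x_p=d(o,p)$. We call $d$ *admissible* if, for all $v$ and $i$,
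$$\sum_j x_{v,j}=1,\qquad \sum_u x_{u,i}\le k_i,\qquad \sum_u\big(x_{v,i}-d((u,i),(v,i))\big)^+\le k_i\,x_{v,i}.\tag{1}$$
These conditions are convex, and every offline placement satisfies them.

We encode a slot as a vector $c$ indexed by pairs of points. It has entry $\beta(v,i)/\Lambda$ on $\{o,(v,i)\}$, entry $T(u,v)/2$ on $\{(u,i),(v,i)\}$, and zero elsewhere. For a placement, $\langle c,d\rangle$ is the slot's traffic cost plus $1/\Lambda$ times its hosting cost.

### B. The One-Shot Convex Program

The metric changes only in certain slots, called *ticks*. A *frame* ends at its $K$th tick, after which the algorithm restarts.

Number the ticks of a frame $t=1,2,\dots$. Let $\pi(t)$ be $t$ with its lowest binary one cleared. This defines a tree with root $0$ and depth at most $L$. Let $A(t)$ consist of $t$ and its ancestors, excluding $0$. We use two properties of this tree. Each integer lies in at most $L$ intervals $(\pi(t),t]$, and every subtree is an interval of integers.

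Let $Z$ be a positive semidefinite $m\times m$ matrix indexed by pairs $(p,s)$ with $p\ne o$ and $1\le s\le K$. Define
$$y_{p,t}(Z)=\sum_{s\in A(t)}\sqrt Z\,e_{p,s},\qquad y_{o,t}(Z)=0,\qquad d_t^Z(p,q)=\|y_{p,t}(Z)-y_{q,t}(Z)\|^2,$$
where $e_{p,s}$ is a unit coordinate vector. Note that $d^Z_t$ is linear in $Z$. Given cost vectors $c_1,\dots,c_t$, put
$$\ell_s(Z)=\langle c_s,d^Z_s\rangle+\sum_{p\neq o}Z_{(p,s),(p,s)},\qquad R(Z)=\operatorname{tr}\big(Z\ln(mZ)-Z\big)+1 .$$
At tick $t$ we solve
$$F_t=\min\Big\{R(Z)+\sum_{s\le t}\ell_s(Z)\ :\ Z\succeq0,\ d_s^Z\text{ is admissible for }1\le s\le t\Big\}.\tag{2}$$
An infinite coefficient acts as the constraint that its distance is zero. Let $Z_t$ be the minimizer and $d_t=d_t^{Z_t}$. We have $F_0=0$ and $d_0=0$.

> **Algorithm 1: Fractional Placement in One Frame**
>
> Start with $t=0$ and a buffer $\bar c=0$. For each slot, with cost vector $c$:
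>
> 1. Obtain $\tilde c$ from $c$ by zeroing the pairs $e$ with $d_t(e)\le\eta$.
> 2. If $t\ge1$ and $\langle\bar c+\tilde c,d_t\rangle<\theta\eta$, add $\tilde c$ to $\bar c$ and keep the metric.
> 3. Otherwise the slot is a tick. Increase $t$, set $c_t=\bar c+c$, reset $\bar c=0$, and solve (2). End the frame if $t=K$.

The buffer is supported on distances above $\eta$, so $\|\bar c\|_1<\theta$ at all times. Let $F$ be the last value of $F_t$ in the frame, and let
$$\delta_{p,t}=\|y_{p,t}(Z_t)-y_{p,\pi(t)}(Z_{\pi(t)})\|^2 .$$

**Claim 1. [Stability]** *In every frame, $F\ge n$, $\sum_t\langle c_t,d_t\rangle\le F$, and $\sum_{p,t}\delta_{p,t}\le2L^2F$. Moreover, $F\le H^*/\Lambda+c_0L^2(X^*+n)$, where $c_0$ is an absolute constant and the offline costs are those incurred in the frame.*

The proof is in Appendix A.

### C. Gluing the Metrics

Small squared displacements do not by themselves imply little migration. We therefore join the metrics of a frame into one graph.

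Slice $s$ of the graph contains a node $(p,s)$ for every point $p$, with edge lengths $d_s$. A *vertical* edge of length $4L\delta_{p,s}/\varepsilon$ joins $(p,s)$ to $(p,\pi(s))$. Let $D_t$ be the shortest-path distance using slices $0,\dots,t$. Edges are only ever added, so distances between existing nodes never increase.

**Claim 2. [Gluing]** *For all $s\le t$ and all points $p,q$,*
$$(1-\varepsilon)\,d_s(p,q)\le D_t\big((p,s),(q,s)\big)\le d_s(p,q).$$

*Proof:* The upper bound is immediate. Let $\kappa=\varepsilon/(2L)$. Take adjacent slices $s,s'$, in either order, and let $\delta_p$ be the squared displacement of $p$ between them. The Euclidean triangle inequality gives $\sqrt{d_s(p,q)}\le\sqrt{d_{s'}(p,q)}+\sqrt{\delta_p}+\sqrt{\delta_q}$. Hence
$$d_s(p,q)\le(1+\kappa)\big[d_{s'}(p,q)+2\delta_p/\kappa+2\delta_q/\kappa\big].\tag{3}$$
The last two terms are the lengths of the vertical edges.

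Re-root the tree at the slice in the claim. Consider any slice $s$ whose subtree has height $j$. We show by induction that a path from $(p,s)$ to $(q,s)$ within that subtree has length at least $(1+\kappa)^{-j}d_s(p,q)$.

Split the path into edges of slice $s$ and excursions into child subtrees. By induction and (3), each piece has length at least $(1+\kappa)^{-j}$ times the $d_s$-distance between its ends. The triangle inequality for $d_s$ completes the induction. Finally, $j\le2L$ and $(1+\kappa)^{-2L}\ge1-\varepsilon$. ∎

Let $\mu_{p,t}$ be the length of the vertical path from $(p,t-1)$ to $(p,t)$, and let $\mu_t=\sum_p\mu_{p,t}$. Since subtrees are intervals, these paths use each vertical edge at most twice. Claims 1 and 2 give
$$\sum_t\mu_t\le\frac{16L^3}{\varepsilon}F,\qquad (1-\varepsilon)\,d_{t-1}(e)\le d_t(e)+\mu_t\ \text{ for every pair } e.\tag{4}$$

The *visible cost* of a slot is $\sum_{e:\,d(e)>\eta}c_e\,d(e)$, where $d$ is the metric after the slot is processed. Let $\mathcal F$ be the sum of $F$ over all frames.

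**Claim 3. [Fractional Cost]** *The total visible cost is at most $(1+4\varepsilon)\mathcal F$, and*
$$\mathcal F\le(1+\varepsilon)\big(H^*/\Lambda+c_0L^2X^*\big)+c_0L^2n .$$

The proof is in Appendix A. Its main step shows that every tick makes definite progress, so each complete frame pays for its own restart.

## V. Grouping VMs into Atoms

We first round the metric to a coloring of the VMs. Every color belongs to one cloud.

**Claim 4. [One Rounding]** *At each tick one can deterministically compute weights $w_v(\gamma)\ge0$ on $m$ colors with the following properties. Draw independent unit exponential variables $E_\gamma$ once per frame, and give VM $v$ the color minimizing $E_\gamma/w_v(\gamma)$.*

*(a) A color of cloud $i$ has positive weight for at most $(1+7\varepsilon)k_i$ VMs.*

*(b) VM $v$ receives a color of cloud $i$ with probability at most $(1+7\varepsilon)x_{v,i}$. This probability is zero if $x_{v,i}\le\eta$.*

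*(c) The expected traffic cost between different colors, plus the expected number of recolorings, is $O(L^4/\varepsilon^2)\,\mathcal F$.*

The proof is in Appendix B.

One rounding controls loads only in expectation, so we run $M$ independent copies. An *atom* consists of all VMs that share a job and a vector of $M$ colors. The job and the color vector are its name. The colors give atom $a$ a fixed *list* of $M$ clouds, with repetitions. Let $\nu_{a,i}$ be the fraction of its entries equal to $i$, and let $s_a$ be its current size. The *listed hosting cost* charges each $v\in a$ the amount $\sum_i\nu_{a,i}\beta(v,i)$ in each slot.

**Claim 5. [Atoms]** *Atoms can be maintained online so that, with probability one, at all times,*
$$s_a\le(1+7\varepsilon)g_i\ \text{ whenever }\nu_{a,i}>0,\qquad \sum_a s_a\nu_{a,i}\le(1+8\varepsilon)k_i .\tag{5}$$
*The expected listed hosting cost is at most $(1+O(\varepsilon))\Lambda\mathcal F$. Let $U$ count the times a VM enters a different atom, including initial entries. Then $\mathbb E\,U$ and the expected traffic cost between atoms are both $O(ML^4/\varepsilon^2)\,\mathcal F$.*

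The proof is in Appendix C.

## VI. Online Placement with Limited Headroom

It remains to put each atom in a cloud on its list, while moving few VMs.

**Declared Sizes.** A new atom declares as its size the power $z_a$ of $1+\varepsilon$ that lies in $[(1+\varepsilon)s_a,(1+\varepsilon)^2s_a)$. After each tick, we delete every atom that violates $s_a\le z_a\le(1+\varepsilon)^3s_a$. If it is nonempty, we insert it again with a new declaration. We call these insertions and deletions *updates*, and process them one at a time.

An atom is deleted only after its size has changed by a factor of at least $1+\varepsilon$. The total declared size of all updates is therefore $O(U/\varepsilon)$. At most $2n$ atoms are present while a tick is being processed.

### A. Near-Optimal Hosting Cost

We will reorder each atom's list so that every list position, taken alone, gives a balanced placement. We then use one random position throughout.

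**Theorem 6. [Near-Optimal Hosting Cost]** *In the model of Sec. III, there is a randomized online algorithm with headroom $\varepsilon k_i+O(g_i/\varepsilon)$ such that, for every offline schedule,*
$$\mathbb E[H+X]\le(1+\varepsilon)H^*+O\big(\varepsilon^{-11}\log^{13}(nJ/\varepsilon)\big)\,(X^*+n).$$

*Proof:* Treat each declared size separately. Among the atoms of one size, let $q_i^\alpha$ count those with cloud $i$ in position $\alpha$. The mean $f_i$ of these counts over $\alpha$ is unaffected by reordering. Put $u_i=\varepsilon f_i+1$. After each update we restore the invariant
$$q_i^\alpha\le f_i+5u_i\quad\text{for all } i,\alpha.\tag{6}$$

*Repair step.* Suppose (6) fails. Choose $(i,\alpha)$ maximizing $\rho=(q_i^\alpha-f_i)/u_i>5$, and choose $\alpha'$ with $q_i^{\alpha'}\le f_i$. View each atom as an arc from its $\alpha$-entry to its $\alpha'$-entry. Cloud $j$ then has out-degree $q_j^\alpha$ and in-degree $q_j^{\alpha'}$.

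Grow a directed ball around $i$. As long as all its clouds satisfy $q_j^\alpha>(1+\varepsilon)q_j^{\alpha'}$, its total out-degree grows by a factor $1+\varepsilon$ per step. So a path of $O(L/\varepsilon)$ arcs leads to a cloud $j\neq i$ with
$$q_j^\alpha-q_j^{\alpha'}\le\varepsilon q_j^{\alpha'}\le\varepsilon f_j+\varepsilon\rho u_j .$$
Swap the two entries of every atom on this path. Only the counts at $i$ and $j$ change.

*Number of repairs.* Let $\Psi=\sum_{i,\alpha}(q_i^\alpha-f_i)^2/u_i$. A repair changes $\Psi$ by
$$\frac{2-2(q_i^\alpha-q_i^{\alpha'})}{u_i}+\frac{2+2(q_j^\alpha-q_j^{\alpha'})}{u_j}\le(2-2\rho)+(2+2\varepsilon\rho)\le-1 .$$
Before an update, (6) implies $\sum_\alpha|q_i^\alpha-f_i|\le10Mu_i$. Updating atom $a$ affects at most $M$ clouds. At each of them it changes every $q_i^\alpha-f_i$ by at most one, and $u_i$ by $\varepsilon\nu_{a,i}$. That cloud's contribution to $\Psi$ thus rises by $O(M+M^2\nu_{a,i})$. Hence there are $O(M^2)$ repairs per update, amortized.

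*Placement.* Choose a position $\alpha$ uniformly at the start, independently of everything else. Always place each atom in the cloud at position $\alpha$ of its list.

Multiply (6) by the declared size and sum over the sizes with $f_i>0$. These sizes are powers of $1+\varepsilon$ bounded by $O(g_i)$. By (5), the load of cloud $i$ is at most $(1+O(\varepsilon))k_i+O(g_i/\varepsilon)$.

The repairs do not depend on the chosen position. So the expected hosting cost equals the expected listed hosting cost, which is at most $(1+O(\varepsilon))\Lambda\mathcal F$.

A VM migrates only when it changes atom, or when its atom is updated or lies on a repair path. This gives $O(M^2L/\varepsilon^2)\,U$ migrations. By Claim 5, $\mathbb E X=O(L^{11}/\varepsilon^{10})\,\mathcal F$.

Set $\Lambda=L^{11}/\varepsilon^{11}$. Then $\mathbb E[H+X]\le(1+O(\varepsilon))\Lambda\mathcal F$. Apply Claim 3 and rescale $\varepsilon$. ∎

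The additive term vanishes in the time average. The time-averaged cost is therefore within $1+2\varepsilon$ of any offline schedule whose network cost is a sufficiently small inverse-polylogarithmic fraction of its hosting cost.

### B. Headroom of One Job

**Theorem 7. [Minimal Headroom]** *In the model of Sec. III, there is a randomized online algorithm with headroom $\varepsilon k_i+\min\{g,2k_i\}$ such that, for every offline schedule,*
$$\mathbb E[H+X]\le O\big(\varepsilon^{-9}\log^{11}(nJ/\varepsilon)\big)\,(H^*+X^*+n).$$
*In particular, for jobs of any size, capacities $(3+\varepsilon)k_i$ suffice, and $(2+\varepsilon)k$ suffices when all capacities equal $k$.*

*Proof:* Set $\Lambda=1$. By (5), all declared sizes are at most some $G=(1+O(\varepsilon))g$. Divide them into windows $(\varepsilon^{r+1}G,\varepsilon^rG]$ for $r\ge0$, and treat each window separately.

Within a window, let $f_i(z)=\sum_{a:\,z_a\ge z}\nu_{a,i}$. Let $q_i(z)$ count the atoms assigned to cloud $i$ with $z_a\ge z$. We assign atoms only to clouds on their lists, and maintain
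$$q_i(z)\le\lceil(1+\varepsilon)f_i(z)\rceil\quad\text{for all } i\text{ and } z>0.\tag{7}$$

*Insertions.* Give cloud $i$ seats $1,2,\dots$. Atom $a$ may take seat $j$ if $\nu_{a,i}>0$ and $j\le\lceil(1+\varepsilon)f_i(z_a)\rceil$. Any matching of atoms to seats satisfies (7). Conversely, an assignment satisfying (7) gives such a matching, by seating atoms in decreasing order of size.

Take a set $B$ of atoms. The smallest atom of $B$ that lists cloud $i$ may use at least $(1+\varepsilon)\sum_{a\in B}\nu_{a,i}$ seats there. So $B$ has at least $(1+\varepsilon)|B|$ neighboring seats. Breadth-first search from an unassigned atom therefore finds an augmenting path with $O(L/\varepsilon)$ atoms. An insertion does not lower the bounds in (7), so one such path handles it.

*Deletions.* A deletion lowers the bounds by at most two, at no more than $M$ clouds. At each of these clouds, unassign the two largest atoms, or all atoms if there are fewer. This restores (7). Reassign these atoms by augmenting paths.

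*Load.* Integrate (7) over $z$. A window's load in cloud $i$ is at most $(1+\varepsilon)\sum_az_a\nu_{a,i}$, plus the largest declared size in the window that lists $i$.

Over all windows, the first terms total at most $(1+O(\varepsilon))k_i$. The second terms total at most $G/(1-\varepsilon)$. They also total at most $(2+O(\varepsilon))k_i$, because the two largest are each at most $(1+O(\varepsilon))k_i$ and the remaining windows shrink geometrically. The load is thus at most $(1+O(\varepsilon))k_i+\min\{g,2k_i\}$.

*Cost.* The hosting cost is at most $M$ times the listed hosting cost. Sizes in a window differ by a factor of at most $1/\varepsilon$, so there are $O(ML/\varepsilon^3)\,U$ migrations. Claim 5 gives $\mathbb E[H+X]=O(L^9/\varepsilon^9)\,\mathcal F$. Apply Claim 3 and rescale $\varepsilon$. ∎

## VII. Lower Bounds on Headroom

In this section all capacities equal $k$, and all clouds have the same integer headroom $h$. Every price is $0$ or $\infty$, so the prices specify which clouds each VM may use. We may assume that the algorithm never pays an infinite cost.

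The offline hosting cost will be zero. The bounds therefore apply to the coefficient of $X^*$ in any guarantee, whatever the coefficient of $H^*$.

Each proof describes a random round and bounds the expected cost of a deterministic algorithm. Repeating independent rounds eliminates the additive constant. Averaging then extends the bound to randomized algorithms.

**Wires.** A *wire* is a row of clouds $0,\dots,D$, each with offline room for $q$ jobs. For $1\le l\le D$, a group of $q$ jobs may use only clouds $l-1$ and $l$. On wire $j$, let $x_{j,l}$ count the jobs of group $l$ that are in cloud $l$. We use $W$ wires, each with $q$ further *spare* jobs. Any remaining clouds are forbidden to all VMs.

**Queries.** A *query* $(S,c)$ acts on the spare jobs of a set $S$ of wires. It restricts the first $c$ of them to the left ends of these wires, and the others to their right ends. One slot may query several disjoint sets. The spare jobs of an unqueried wire may use either end of it.

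If no cloud can take more than $q$ jobs, then all clouds on the wires are full. In that case $x_{j,l}=x_j$ is independent of $l$, and a query is satisfiable exactly when $\sum_{j\in S}x_j=c$. An offline schedule holding a vector $x^*$ can serve any queries consistent with $x^*$ by moving at most $Wq$ spare jobs per slot. In contrast, changing one $x_j$ by one moves $D$ jobs.

**Theorem 8. [One Job Is Necessary]** *Let $1\le g\le k$ and $h<g$. With VM-dependent prices and jobs of at most $g$ VMs, every randomized online algorithm has competitive ratio $\Omega(J^{1/3})$.*

*Proof:* Pin $k-g$ single VMs to each cloud on the wires. Every other job consists of $g$ VMs joined by infinite traffic. Each cloud has room for one such job, even online. We take $q=1$ and $D=W^2$, with $W=\Theta(J^{1/3})$.

We use the following result of Gallager [21, Ch. 2]. There is $\delta_0\in(0,1)$ such that, for every large $W$ divisible by $32$, there are three partitions of $[W]$ into blocks of size $32$ with this property: every nonzero binary vector with an even sum on all blocks has weight at least $\delta_0W$. Consequently, two distinct binary vectors with equal block sums differ in at least $\delta_0W$ places.

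Draw $x^*$ uniformly from $\{0,1\}^W$. A round has periods $j=0,\dots,W$. Each period has $W$ sweeps of four slots. The first three slots of a sweep query the block sums of $x^*$ in the three partitions. The fourth queries each of its first $j$ bits.

The offline schedule moves to $x^*$ and stays there. It pays $O(gWD+gW^3)=O(gW^3)$.

Call a period *expensive* if the online vector changes within every sweep. Such a period costs at least $gWD$. In any other period $j$, the algorithm holds some vector $y^j$ for a whole sweep. This vector has the same block sums and the same first $j$ bits as $x^*$.

Predict $x^*_j$ to be $y^{j-1}_j$, or zero if period $j-1$ is expensive. If the prediction is wrong, then either period $j-1$ or period $j$ is expensive, or $y^j\ne y^{j-1}$. In every case the two periods together cost at least $\delta_0gWD$.

The prediction depends only on the block sums and the earlier bits. The block sums have entropy at most $(3W/32)\log_233<W/2$. By the chain rule, the conditional entropies of the predicted bits sum to more than $W/2$. By Fano's inequality and concavity, the average error probability has binary entropy at least $1/2$, so it exceeds $1/10$.

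Each period is counted at most twice. The expected online cost is therefore at least $(W/10)\,\delta_0gWD/2=\Omega(gW^4)$, and the ratio is $\Omega(W)$. ∎

**Theorem 9. [A Fraction of Capacity Is Necessary]** *Let $h\ge1$. With VM-dependent prices, every randomized online algorithm has competitive ratio $\Omega(\min\{J,k/h\}^{1/5})$, even for single-VM jobs.*

*Proof:* Take $q=k$. Let $W$ be the largest power of four such that $D=W^{3/2}$ satisfies $W(D+1)\le J$ and $8WD\le k/h$. If this leaves no $W\geq4$, the claimed bound is a constant. Put $a=\lfloor k/(2W)\rfloor$, so that $a\ge k/(4W)\ge2hD$.

Let $v_1,\dots,v_{W-1}$ be the nonconstant rows of a Hadamard matrix of order $W$ whose remaining row is all ones. Draw independent uniform signs $\sigma_t$, and set
$$x^*=\lfloor k/2\rfloor\mathbf 1+a\sum_t\sigma_tv_t\in\{0,\dots,k\}^W .$$
Slot $t$ queries the sums of $x^*$ on $S_t=\{j:v_t(j)=1\}$ and on its complement. By orthogonality, the first sum is $c=\frac W2(\lfloor k/2\rfloor+a\sigma_t)$. The slot reveals only $\sigma_t$.

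With headroom $h$, the interior clouds force $x_{j,l}\le x_{j,l+1}+h$. The end clouds force
$$\sum_{j\in S_t}x_{j,1}\ge c-hW/2,\qquad\sum_{j\in S_t}x_{j,D}\le c+hW/2 .$$
So for every $l$, the sum $\sum_{j\in S_t}x_{j,l}$ must come within $hDW/2\le aW/4$ of $c$.

Before the slot, this sum is independent of $\sigma_t$, so its expected distance from $c$ is at least $aW/2$. Summing over $l$ and $t$, the expected online cost is $\Omega(aDW^2)$.

The offline schedule moves from $\lfloor k/2\rfloor\mathbf 1$ to $x^*$ and back, at expected cost $O(aDW^{3/2})$. Its spare jobs cost $O(W^2k)=O(aDW^{3/2})$. The ratio is $\Omega(\sqrt W)$. ∎

Taking $g=k$ in Theorems 7 and 8 gives the threshold at capacity $2k$ stated in Sec. I.

## VIII. Conclusions

We studied online VM placement with arbitrary prices and traffic, uniform transfer and migration charges, and finite clouds. Headroom of one job plus a small fraction of capacity permits a polylogarithmic competitive ratio, and for VM-dependent prices both parts are needed. Headroom of $O(1/\varepsilon)$ jobs plus an $\varepsilon$ fraction also brings the factor on hosting cost down to $1+\varepsilon$. We do not know whether that factor is possible with the smaller headroom, or whether the one-job requirement disappears when all VMs face the same prices.

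## Appendix A: Proofs of Claims 1 and 3

**Proof of Claim 1.** Write $\Delta(A\|C)=\operatorname{tr}(A\ln A-A\ln C-A+C)$. Scalars satisfy $a\ln(a/c)-a+c\ge(\sqrt a-\sqrt c)^2$. Apply this to each pair of eigenvalues of $A$ and $C$, weighted by the squared inner product of their eigenvectors. The result is $\Delta(A\|C)\ge\|\sqrt A-\sqrt C\|_F^2$.

For $C=(A+B)/2$, working on the range of $C$, we obtain
$$R(A)+R(B)-2R(C)=\Delta(A\|C)+\Delta(B\|C)\ge\tfrac12\|\sqrt A-\sqrt B\|_F^2 .$$
For $s<t$, both $Z_t$ and $(Z_s+Z_t)/2$ are feasible at tick $s$. The losses are linear and nonnegative, so the optimality of $Z_s$ gives
$$F_t-F_s\ge\ell_t(Z_t)+\tfrac12\|\sqrt{Z_t}-\sqrt{Z_s}\|_F^2.\tag{8}$$
Taking $s=t-1$ and summing yields $\sum_t\langle c_t,d_t\rangle\le F$. Also $F\ge\ell_1(Z_1)\ge\sum_p d_1(o,p)=n$.

For $s=\pi(t)$, the displacement of $p\ne o$ is
$$\sqrt{Z_t}\,e_{p,t}+\sum_{r\in A(s)}\big(\sqrt{Z_t}-\sqrt{Z_s}\big)e_{p,r},$$
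which has at most $L$ terms. By Cauchy–Schwarz and (8), $\sum_p\delta_{p,t}\le2L(F_t-F_{\pi(t)})$. Summing over $t$ counts each increment of $F_t$ at most $L$ times, and gives $2L^2F$.

For the last assertion, let $y^*_t$ be the offline placement vector at tick $t$, with $y_0^*=0$. Put $\zeta_{p,t}=y^*_{p,t}-y^*_{p,\pi(t)}$ for the ticks that occur, and zero for later indices. The matrix $Z^*=\zeta\zeta^{\mathsf T}$ reproduces the offline metrics, so it is feasible. Its trace $\Theta$ satisfies $n\le\Theta\le2nK$ and
$$\Theta\le L\sum_t\|y^*_t-y^*_{t-1}\|_1\le L(n+2X^*).$$
The regularizer and the diagonal terms of the losses total $\Theta\ln(m\Theta)+1=O(L^2)(X^*+n)$.

It remains to evaluate the vectors $c_t$ on the offline metrics. The tick's own slot contributes its scaled offline cost. If the offline schedule has not migrated since the previous tick, the buffer contributes at most the scaled offline cost of the buffered slots. Otherwise it contributes at most $\|\bar c\|_1<1$, which we charge to that migration. The total is at most $H^*/\Lambda+X^*$. ∎

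**Proof of Claim 3.** The slots buffered before tick $t$ have visible cost $\langle\bar c,d_{t-1}\rangle$. By (4), this is at most $(\langle\bar c,d_t\rangle+\theta\mu_t)/(1-\varepsilon)$. A final unprocessed buffer costs less than $\theta\eta\le\varepsilon F$. The visible cost of a frame is therefore at most
$$\frac{F+\theta\sum_t\mu_t}{1-\varepsilon}+\varepsilon F\le(1+4\varepsilon)F .$$

Now consider a tick $t\ge2$. If $\mu_t\le\eta/4$, then (4) gives $d_t(e)\ge d_{t-1}(e)/2$ whenever $d_{t-1}(e)>\eta$. Since the test in step 2 failed, $\langle c_t,d_t\rangle\ge\theta\eta/2$. In either case, then, $\langle c_t,d_t\rangle+\mu_t\ge\theta\eta/2$.

A complete frame thus satisfies $(K-1)\theta\eta/2\le17L^3F/\varepsilon$, which gives $F=\Omega\big(K\varepsilon^6/(L^7nJ)\big)$. For large enough $C_0$, this is at least $(1+1/\varepsilon)c_0L^2n$. Claim 1 then yields $F\le(1+\varepsilon)(H^*/\Lambda+c_0L^2X^*)$ for that frame. Sum over the complete frames, and apply Claim 1 directly to the incomplete one. ∎

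## Appendix B: Proof of Claim 4

**Raw Weights.** The colors of cloud $i$ are the nodes $((u,i),s)$ with $u\in[n]$ and $1\le s\le K$. A node that has not yet been created is at infinite distance. Let $\xi=\varepsilon/J$. At tick $t$, for $p=(v,i)$ and each color $\gamma$ of cloud $i$, define
$$r_p=D_t((o,t),(p,t)),\qquad\bar r_p=\max\{r_p,\xi\},\qquad\chi_p=\bar r_p\,e^{-b(1-r_p/\xi)^+},$$
$$\rho_p(\gamma)=\min\Big\{\varepsilon,\frac{D_t(\gamma,(p,t))}{\bar r_p}\Big\},\qquad Q_p=\sum_{\gamma\text{ of cloud }i}e^{-b\rho_p(\gamma)},\qquad\omega_v(\gamma)=\chi_p\frac{e^{-b\rho_p(\gamma)}}{Q_p}.$$

We record some elementary facts. By Claim 2, $(1-\varepsilon)x_p\le r_p\le x_p$. Since $(p,t)$ is itself a color, $1\le Q_p\le m$. As functions of $r_p$, $\chi_p$ is $b$-Lipschitz and $\ln\chi_p$ is $(b/\xi)$-Lipschitz. Finally, $r_p-\xi\le\chi_p\le\bar r_p$, and $\chi_p\le r_p$ when $r_p\ge\xi/2$.

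**Smoothing.** We want VMs at negligible distance to have identical weights. For $h\in\mathbb R^n$, let
$$S(h)=\arg\min_y\ \tfrac12\|y-h\|^2+\tfrac\varepsilon n\sum_{u<v}|y_u-y_v| .$$
The optimality conditions read $y_u=h_u-\frac\varepsilon n\sum_{v\ne u}s_{uv}$. Here $s_{uv}=-s_{vu}\in[-1,1]$, and $s_{uv}=1$ if $y_u>y_v$. They imply:

1. $\|S(h)-h\|_\infty\le\varepsilon$.
2. $|S(h)_u-S(h)_v|\le(|h_u-h_v|-2\varepsilon/n)^+$.
3. $\|e^{S(h)}-e^{S(h')}\|_1\le e^\varepsilon\|e^h-e^{h'}\|_1$.

Property 1 is immediate. For property 2, if $y_u>y_v$, then $s_{uw}\ge s_{vw}$ for all other $w$. Subtracting the two conditions gives the bound.

For property 3, sum the conditions over a level set of $S(h)$. On that set, $S(h)$ equals the mean of $h$ plus a constant determined by the ordered partition into level sets. The map $S$ is Lipschitz, and at each point it agrees with one of these finitely many affine maps. Now move $e^h$ along a line segment. Almost everywhere, the derivative of $S(h)$ is the mean of $\dot h$ on each level set. Since $e^{S(h)}$ is constant on each level set,
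$$\sum_v\big|(e^{S(h)_v})'\big|\le\sum_ve^{S(h)_v}|\dot h_v|\le e^\varepsilon\sum_v\big|(e^{h_v})'\big| .$$
Integration proves property 3.

For each color $\gamma$, take $h_v=\ln\omega_v(\gamma)$ and define the final weights
$$w_v(\gamma)=\big(e^{S(h)_v}-\varepsilon/m\big)^+ .$$

**Parts (a) and (b).** If $r_p\le\xi/2$ or $\rho_p(\gamma)=\varepsilon$, then $\omega_v(\gamma)\le e^{-b\varepsilon}=\varepsilon/(2m)$, so $w_v(\gamma)=0$. A positive weight therefore implies $r_p>\xi/2$ and $D_t(\gamma,(p,t))\le2\varepsilon x_p$.

Among the VMs with positive weight on $\gamma$, let $v$ maximize $x_{v,i}$. By Claim 2, each such VM $u$ satisfies $d_t((u,i),(v,i))\le5\varepsilon x_{v,i}$. The last condition in (1) bounds their number by $k_i/(1-5\varepsilon)\le(1+7\varepsilon)k_i$. This proves (a).

The total weight of a VM is at least $e^{-\varepsilon}(1-2\varepsilon)-\varepsilon\ge1-4\varepsilon$. Its weight on cloud $i$ is at most $e^\varepsilon x_{v,i}$, and is zero if $x_{v,i}\le\eta\le\xi/2$. Colors are selected with probability proportional to weight, and $e^\varepsilon/(1-4\varepsilon)\le1+7\varepsilon$. This proves (b).

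**Part (c).** Consider two weight vectors $w,w'$ that use the same exponential variables. A color $\gamma$ with positive weight in both wins for both with probability
$$\Big(\sum_{\gamma'}\max\Big\{\frac{w(\gamma')}{w(\gamma)},\frac{w'(\gamma')}{w'(\gamma)}\Big\}\Big)^{-1}\ge\frac{\min\{w(\gamma),w'(\gamma)\}}{\sum_{\gamma'}\max\{w(\gamma'),w'(\gamma')\}} .$$
So the two winners differ with probability at most $2\|w-w'\|_1$.

Next we compare the raw weights of two nodes of the same cloud, possibly at different ticks. Mark the quantities of the second node with primes. Suppose its distance to each color exceeds that of the first node by at most $\mu$, and let $\Delta=|r-r'|$. Then
$$\rho'(\gamma)\le\rho(\gamma)+(\mu+\Delta)/\bar r'.\tag{9}$$
Put $\psi=e^{-b\rho}/Q$ and $\lambda=b(\mu+\Delta)/\bar r'$. By (9), $\psi'\ge\psi\,e^{-\lambda}Q/Q'$, and hence $\|\psi'-\psi\|_1\le2(\lambda+\ln Q'-\ln Q)$. Using $\ln Q\le b$, we obtain
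$$\|\omega'-\omega\|_1\le b\Delta+\bar r'\|\psi'-\psi\|_1\le2b\mu+5b\Delta+2\big(\bar r'\ln Q'-\bar r\ln Q\big).\tag{10}$$

*Traffic.* Take $(u,i)$ and $(v,i)$ at the same tick, at distance $d$. Then (9) and (10) hold in both directions with $\mu=d$ and $\Delta\le d$. Choose the direction in which the last term of (10) is nonpositive. The raw weights on cloud $i$ then differ by at most $7bd$ in $\ell_1$. By properties 1 and 2, the final weights differ by at most $7e^\varepsilon bd$.

Also, (9) gives $|\ln\omega_u(\gamma)-\ln\omega_v(\gamma)|\le5bd/\xi$. If $d\le\eta$, this is at most $\varepsilon/n$, and property 2 makes the final weights equal. The expected traffic cost between colors is thus $O(b)$ times the visible cost, which is $O(b)\mathcal F$ by Claim 3.

*Recolorings.* For a point $p$ at ticks $t-1$ and $t$, (10) holds with $\mu=\mu_{p,t}$. The value $r_p$ starts at zero, stays nonnegative, and rises by at most $\mu_{p,t}$ at tick $t$. Its total variation is therefore at most $2\sum_t\mu_{p,t}$.

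The last term of (10) telescopes, and $\sum_p\bar r_p\le2n$. So the raw weights move by at most $12b\sum_t\mu_t+4n\ln m$ during a frame. By property 3, the final weights move by at most $e^\varepsilon$ times as much. The first tick adds at most $n$ recolorings. By (4) and $F\ge n$, the expected total is $O(L^4/\varepsilon^2)F$. ∎

## Appendix C: Proof of Claim 5

The size bound in (5) follows from Claim 4(a), since an atom lies within one job. We show that, at any given tick, the load bound fails with probability at most $1/K$.

Consider one copy of the rounding. Let $Y_i$ count the VMs with a color of cloud $i$. By Claim 4(b) and (1), $\mathbb EY_i\le(1+7\varepsilon)k_i$.

Normalize each $w_v$ to sum to one. Put $\delta=1/(4KJM)$ and $\lambda=\ln(n/\delta)=O(L)$. Each value $\min_\gamma E_\gamma/w_v(\gamma)$ is a unit exponential. With probability at least $1-\delta$, all these values are at most $\lambda$. In that case $Y_i\le\sum_\gamma B_\gamma$, where the sum is over the colors of cloud $i$ and
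$$B_\gamma=|\{v:E_\gamma\le\lambda w_v(\gamma)\}| .$$

The variables $B_\gamma$ are independent, lie in $[0,2k_i]$, and have total mean at most $2\lambda k_i$. Hence $\mathbb E\exp\big(\sum_\gamma B_\gamma/(2k_i)\big)\le e^{2\lambda}$. Markov's inequality gives $\Pr[Y_i>6\lambda k_i]\le2\delta$. The probability that this happens for some copy and some cloud is at most $1/(2K)$.

Apply the Chernoff bound to the $M$ independent copies of $\min\{Y_i,6\lambda k_i\}$. Their average exceeds $(1+8\varepsilon)k_i$ with probability $\exp(-\Omega(\varepsilon^2M/\lambda))$. For large enough $C_1$, this is at most $1/(2KJ)$. The average of the $M$ values of $Y_i$ is exactly $\sum_as_a\nu_{a,i}$. The load bound therefore fails with probability at most $1/K$.

When it fails, we draw fresh exponential variables for all copies until it holds, and use them until the next tick only. The colorings in use then have their original distribution conditioned on success. This multiplies the expected hosting and traffic costs by at most $1/(1-1/K)\le1+\varepsilon$. Each failure adds at most $2n$ atom changes, which is at most $2n\le2F$ per frame in expectation.

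The listed hosting cost is the average hosting cost of the $M$ copies. By Claims 3 and 4(b), its expectation is at most $(1+O(\varepsilon))\Lambda\mathcal F$. Two VMs of a job lie in different atoms only if some copy separates them. Likewise, a VM changes atom only if some copy recolors it. Summing Claim 4(c) over the copies completes the proof. ∎
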